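# A two-sided a posteriori error estimate for mixed control-state constrained elliptic control problems, uniform in the Lavrentiev parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider P1 finite element approximations of a linear-quadratic elliptic control problem on a Lipschitz polygon with the mixed constraint $\varepsilon u+y\le\psi$, $0<\varepsilon\le1$. The residual estimate of Hoppe and Kieweg for this problem contains a consistency error which depends on the unknown solution. We replace it by computable terms. Up to data oscillations, the resulting estimator is equivalent to a total error. The latter comprises the errors in the state, the regularized adjoint state and the control, together with a multiplier error, two complementarity terms and a $K$-functional of the state error. The equivalence constants do not depend on $\varepsilon$, on the data, or on the grading of the shape regular mesh. The estimator and the $K$-functional contain a common weight, namely a computable bound for the $L^1$-error in the multiplier times a logarithm. An example with Neumann boundary conditions shows that the reliability constant grows like $\varepsilon^{-1/2}$ if the new state term is omitted.

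## 1 Introduction

An adaptive finite element method should be driven by a computable quantity that bounds the error from above and from below. For elliptic control problems with control constraints such estimators are well understood (cf. [4, 10]). State constraints are harder, because their multipliers are measures. The Lavrentiev regularization $\varepsilon u+y\le\psi$ restores square integrable multipliers [11], but estimates for it are of little use unless their constants remain bounded as $\varepsilon\to0$. Hoppe and Kieweg [9] observed that the arguments for control constraints lead to a constant of order $\varepsilon^{-2}$. Building on [8], they proved instead

$$\|y-y_\ell\|_1^2+\|u-u_\ell\|_0^2+\|\bar p-\bar p_\ell\|_1^2\lesssim\eta_\ell^2+osc_\ell^2+e_{c,\ell} \tag{1.1}$$

uniformly in $\varepsilon$, where $\eta_\ell$ is an efficient residual estimator. The consistency error $e_{c,\ell}$ involves the exact control and multiplier, and its treatment in [9] relies on unproved approximations. A goal oriented approach is found in [7]. For pure state constraints, Rösch and Wachsmuth [15] obtained the first fully computable upper bound, and Rösch, Siebert and Steinig [14] gave a reliable estimator that accounts for regularization as well. The related plate obstacle problem is studied in [1]. To our knowledge, no estimator for mixed constraints has been shown to be both reliable and efficient uniformly in $\varepsilon$.

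In this paper, we construct such an estimator $\Theta_\ell$ for the discretization of [9]. On Lipschitz polygons with mixed boundary conditions, and for all $0<\varepsilon\le1$, we prove

$$err_\ell^2\lesssim\Theta_\ell^2+osc_\ell^2,\qquad \Theta_\ell^2\lesssim err_\ell^2+osc_\ell^2. \tag{1.2}$$

The total error $err_\ell^2$ is the left-hand side of (1.1) plus further nonnegative terms. The lower bound is global and refers to this total error; we do not claim it for the left-hand side of (1.1) alone. The main new ingredient is a splitting of the state residual at a variable threshold. Small residuals are measured in the maximum norm, and large ones in an $\varepsilon$-weighted sum of squares. The first part is weighted by a logarithm and by a bound for the $L^1$-error in the multiplier. Such a bound is always computable, and under a Slater condition the exact multiplier contributes to it an amount independent of $\varepsilon$.

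Several tools come from elsewhere. Pairing the multiplier with a maximum norm error of the state is the approach of [15]. Complementarity terms appear as part of the error in the identities of Repin and Valdman [13]. We also use regularized Green's functions as in [3, 12] and squeezed bubble functions as in [17].

The paper is organized as follows. Sect. 2 states the control problem and some regularity results, and Sect. 3 describes the discretization. In Sect. 4, we define the estimator and the total error. Reliability and efficiency are proved in Sects. 5 and 6. Sect. 7 shows by an example that the new state term cannot be omitted, and gives conditions under which the estimator tends to zero uniformly in $\varepsilon$.

## 2 The mixed control-state constrained control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Its boundary consists of finitely many closed segments, called sides, each belonging to the Dirichlet part $\Gamma_D$ or to the Neumann part $\Gamma_N$. We denote by $\mathcal C$ the set of their endpoints, called corners. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_k$ for the norm of $H^k(\Omega)$.

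Let $c\ge0$, with $c>0$ if $\Gamma_D=\emptyset$, and set

$$V:=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad a(v,\varphi):=(\nabla v,\nabla\varphi)+c(v,\varphi).$$

The operator $G:L^2(\Omega)\to V$ is defined by $a(Gf,\varphi)=(f,\varphi)$ for $\varphi\in V$. Its range is denoted by $\mathcal D$, and its inverse on $\mathcal D$ is $A=-\Delta+c$. Thus $a(v,\varphi)=(v,A\varphi)$ for $v\in V$, $\varphi\in\mathcal D$.

Given $y^d,u^d\in L^2(\Omega)$, $\psi\in L^\infty(\Omega)$, $\alpha>0$ and $0<\varepsilon\le1$, we minimize

$$J(u):=\tfrac12\|Gu-y^d\|_0^2+\tfrac\alpha2\|u-u^d\|_0^2\quad\text{subject to}\quad\varepsilon u+Gu\le\psi .$$

By [9, Theorem 2.1], the unique solution is characterized by the existence of $\sigma\in L^2(\Omega)$ with

$$y=Gu,\qquad\bar p=G(y-y^d),\qquad\bar p+(\varepsilon+G)\sigma+\alpha(u-u^d)=0, \tag{2.1a}$$

$$\sigma\ge0,\qquad g:=\psi-\varepsilon u-y\ge0,\qquad(\sigma,g)=0. \tag{2.1b}$$

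Here $\bar p$ is the regularized adjoint state.

Throughout, the constant hidden in $\lesssim$ depends only on $\Omega$, $\Gamma_D$, $c$, $\alpha$, the cut-off functions below and the shape regularity of the mesh. We write $\approx$ if both $\lesssim$ and $\gtrsim$ hold. We first recall the usual Slater bound.

**Lemma 2.1** *If $v_0\in L^2(\Omega)$ and $\tau>0$ satisfy $(\varepsilon+G)v_0\le\psi-\tau$, then $\|\sigma\|_{L^1}\le J(v_0)/\tau$.*

*Proof* Since $J'(u)=-(\varepsilon+G)\sigma$, complementarity and convexity give

$$\tau\|\sigma\|_{L^1}\le(\sigma,(\varepsilon+G)(u-v_0))=(J'(u),v_0-u)\le J(v_0).\qquad\square$$

The choice $v_0=-(1+\|\psi\|_{L^\infty})/\varepsilon$, $\tau=1$ is always admissible. Any $v_0\le0$ with $Gv_0\le\psi-\tau$ serves for all $\varepsilon$ at once. Examples are $v_0=0$ if $\operatorname{ess\,inf}\psi>0$, and $v_0=-c(1+\|\psi\|_{L^\infty})$ if $\Gamma_D=\emptyset$.

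We need two published regularity results. At a corner with interior angle $\omega$ and polar coordinates $(r,\vartheta)$, consider $\chi(r)r^\lambda\sin\lambda\vartheta$ if the side $\vartheta=0$ belongs to $\Gamma_D$, and $\chi(r)r^\lambda\cos\lambda\vartheta$ otherwise. Here $\chi$ is a fixed smooth cut-off function. The exponent runs over all $\lambda\in(0,1)$ with $\lambda\omega/\pi\in\mathbb N$ if both sides carry the same boundary condition, and with $\lambda\omega/\pi+1/2\in\mathbb N$ otherwise. This yields a finite, possibly empty, list $s_1,\dots,s_k\in\mathcal D$. By [5, Sect. 2.4], every $\varphi\in\mathcal D$ has a decomposition

$$\varphi=\varphi_0+\sum_jc_js_j,\qquad\|\varphi_0\|_2+\sum_j|c_j|\lesssim\|A\varphi\|_0. \tag{2.2}$$

In particular, there is $q\in(1,2)$ with $\|\varphi\|_{W^{2,q}}\lesssim\|A\varphi\|_0$.

Secondly, by [6] there is $p>2$ such that $v\in V$ belongs to $W^{1,p}(\Omega)$, with a corresponding bound, whenever $a(v,\cdot)$ is bounded in the norm of $W^{1,p'}(\Omega)$. Hence, with $\beta:=1-2/p$,

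$$|a(v,\varphi)|\le K\|\varphi\|_{W^{1,1}}\ \text{ for all }\varphi\in V\quad\Longrightarrow\quad\|v\|_{C^{0,\beta}(\overline\Omega)}\lesssim K. \tag{2.3}$$

**Lemma 2.2** *Let $\varrho$ have Lipschitz constant at most $1$ and satisfy $0\le\varrho\le\operatorname{dist}(\cdot,\mathcal C)$. Then*

$$\|\varrho D^2\varphi\|_0\lesssim\|\varphi\|_1+\|\varrho A\varphi\|_0,\qquad\varphi\in\mathcal D.$$

*Proof* There is $k_0\in(0,1/4)$, depending on $\Omega$, such that for $x\in\Omega$ and $r:=k_0\varrho(x)>0$ the disc $B(x,2r)$ contains no corner and meets at most one side. If it meets a side, extend $\varphi$ by odd or even reflection, according to the boundary condition. The interior estimate for the Laplacian gives

$$r\|D^2\varphi\|_{0,\Omega\cap B(x,r)}\lesssim\|\nabla\varphi\|_{0,\Omega\cap B(x,2r)}+r\|\Delta\varphi\|_{0,\Omega\cap B(x,2r)}.$$

On $B(x,2r)$ we have $\varrho\approx r$. Cover $\{\varrho>0\}$ by such discs $B(x,r)$ whose doubles have bounded overlap, and sum the squared estimates. □

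With $\varrho_\varepsilon:=\min\{\sqrt\varepsilon,\operatorname{dist}(\cdot,\mathcal C)\}$, we equip $\mathcal D$ with the norm

$$|||\varphi|||^2:=\|\varphi\|_0^2+\varepsilon\|\nabla\varphi\|_0^2+\varepsilon\|\varrho_\varepsilon D^2\varphi\|_0^2 .$$

Since $\|(\varepsilon+G)\mu\|_0^2=\varepsilon^2\|\mu\|_0^2+2\varepsilon a(G\mu,G\mu)+\|G\mu\|_0^2$, Lemma 2.2 implies

$$\varepsilon\|\mu\|_0+|||G\mu|||\lesssim\|(\varepsilon+G)\mu\|_0,\qquad\mu\in L^2(\Omega). \tag{2.4}$$

The next lemma is an inequality of Brezis–Gallouët–Wainger type.

**Lemma 2.3** *Let $v\in V$ satisfy the hypothesis of (2.3), and suppose that $|a(v,\varphi)|\le t\|\varphi\|_{W^{2,1}}$ for all $\varphi\in\mathcal D$ and some $t>0$. Then $\|v\|_{L^\infty}\lesssim t\log(e+K/t)$.*

*Proof* Fix $x_0\in\overline\Omega$, and set $\rho:=(e+K/t)^{-1/\beta}$ and $\Lambda:=|\log\rho|\ge1$. Let $\delta$ be the indicator function of $\Omega\cap B(x_0,\rho)$, normalized to have integral one, and let $\varphi:=G\delta$. The Sobolev inequality $\|\varphi\|_{L^r}\lesssim\sqrt r\,\|\varphi\|_1$ with $r=2+\Lambda$ yields

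$$\|\varphi\|_1^2\lesssim(\delta,\varphi)\lesssim\rho^{-2/r}\sqrt r\,\|\varphi\|_1\lesssim\Lambda^{1/2}\|\varphi\|_1 .$$

For $\varrho:=\operatorname{dist}(\cdot,\mathcal C\cup\{x_0\})$ we have $\|\varrho\delta\|_0\lesssim1$. Hence $\|\varrho D^2\varphi\|_0\lesssim\Lambda^{1/2}$ by Lemma 2.2. With $\rho_1:=\rho^{q'/2}$, where $q'$ is conjugate to $q$, we obtain

$$\|D^2\varphi\|_{L^1}\lesssim\|\varrho^{-1}\|_{0,\{\varrho>\rho_1\}}\|\varrho D^2\varphi\|_0+\rho_1^{2/q'}\|\varphi\|_{W^{2,q}}\lesssim\Lambda+\rho\|\delta\|_0\lesssim\Lambda .$$

Thus $\|\varphi\|_{W^{2,1}}\lesssim\Lambda$. Since $(v,\delta)=a(v,\varphi)$, (2.3) gives $|v(x_0)|\lesssim t\Lambda+K\rho^\beta\lesssim t\Lambda$. □

## 3 Finite element approximation

Let $\mathcal T_\ell$ be a conforming, shape regular triangulation of $\Omega$ whose nodes include the corners. Let $\mathcal E_\ell$ be the set of edges not contained in $\Gamma_D$, and put $\mathcal S_\ell:=\mathcal T_\ell\cup\mathcal E_\ell$. For $S\in\mathcal S_\ell$, $h_S$ is the diameter of $S$, and $\omega_S$ is the union of all triangles that meet a triangle containing $S$. These patches have bounded overlap.

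We denote by $S_\ell$ the space of continuous, piecewise affine functions, and by $G_\ell$ the Galerkin approximation of $G$ in $V_\ell:=S_\ell\cap V$. Let $u^d_\ell,y^d_\ell,\psi_\ell\in S_\ell$ approximate the data. We assume that $u_\ell,\sigma_\ell\in S_\ell$ satisfy

$$y_\ell=G_\ell u_\ell,\quad\bar p_\ell=G_\ell(y_\ell-y^d),\quad\bar\sigma_\ell=G_\ell\sigma_\ell,\quad\bar p_\ell+\bar\sigma_\ell+\varepsilon\sigma_\ell+\alpha(u_\ell-u^d_\ell)=0, \tag{3.1a}$$

$$\sigma_\ell\ge0,\qquad g_\ell:=\psi_\ell-\varepsilon u_\ell-y_\ell\ge0. \tag{3.1b}$$

The scheme of [9, (3.2), (3.3)] is (3.1) together with

$$\sigma_\ell(x)g_\ell(x)=0\quad\text{at all nodes }x. \tag{3.2}$$

We shall use (3.2) only in Sect. 7.

For $f\in L^2(\Omega)$, set $R_T:=(f-cG_\ell f)|_T$. Let the constant $-j_E$ be the jump of the normal derivative of $G_\ell f$ across $E$, or its outer normal derivative if $E\subset\Gamma_N$. Then $d:=(G-G_\ell)f$ satisfies

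$$a(d,\varphi)=\sum_{T\in\mathcal T_\ell}(R_T,\varphi)_T+\sum_{E\in\mathcal E_\ell}j_E\int_E\varphi,\qquad\varphi\in V, \tag{3.3}$$

and this expression vanishes on $V_\ell$. The associated indicators are $\eta_T:=h_T\|R_T\|_{0,T}$ and $\eta_E:=h_E|j_E|$. For $f=u_\ell$, $f=y_\ell-y^d$ and $f=\sigma_\ell$ we denote them by $\eta_S(y)$, $\eta_S(\bar p)$ and $\eta_S(\bar\sigma)$, and we denote $d$ by $d_y$, $d_p$ and $d_\sigma$, respectively. Put

$$\eta_\ell^2(y):=\sum_S\eta_S^2(y),\qquad\eta_\ell^2(\bar p):=\sum_S\eta_S^2(\bar p),\qquad osc_\ell^2(y^d):=\sum_Th_T^2\|y^d-y^d_\ell\|_{0,T}^2.$$

The standard theory [16] gives

$$\|d_y\|_1\approx\eta_\ell(y),\qquad\|d_p\|_1\lesssim\eta_\ell(\bar p)\lesssim\|d_p\|_1+osc_\ell(y^d). \tag{3.4}$$

Let $I_\ell:V\to V_\ell$ be Clément's operator [2], based on $L^2$-projections onto affine functions on nodal stars, with value zero at nodes on $\Gamma_D$. Write $\tilde\varphi:=\varphi-I_\ell\varphi$. For $\varphi\in V$ and $T\in\mathcal T_\ell$,

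$$\|\tilde\varphi\|_{0,T}\lesssim\|\varphi\|_{0,\omega_T}, \tag{3.5a}$$

$$\|\tilde\varphi\|_{L^r(T)}+h_T\|\nabla\tilde\varphi\|_{L^r(T)}\lesssim h_T\|\nabla\varphi\|_{L^r(\omega_T)},\qquad r=1,2, \tag{3.5b}$$

$$\|\tilde\varphi\|_{0,T}+h_T\|\nabla\tilde\varphi\|_{0,T}\lesssim h_T\|D^2\varphi\|_{L^1(\omega_T)}\qquad\text{if }\varphi\in W^{2,1}(\Omega). \tag{3.5c}$$

The last estimate follows from the Bramble–Hilbert lemma, because $W^{2,1}$ embeds into $H^1\cap C^0$ in two dimensions and $\varphi$ vanishes at the nodes on $\Gamma_D$.

## 4 The residual-type error estimator

We write $e_y:=y-y_\ell$, $e_u:=u-u_\ell$, $e_{\bar p}:=\bar p-\bar p_\ell$ and $e_\sigma:=\sigma-\sigma_\ell$. Let $m>0$ be any number with

$$\|e_\sigma\|_{L^1}\le m. \tag{4.1}$$

By Lemma 2.1, we may take $m$ to be $\|\sigma_\ell\|_{L^1}$ plus a positive upper bound for $J(v_0)/\tau$. We set

$$K:=\max_S\frac{\eta_S(y)}{h_S},\qquad L:=\log\Big(e+\frac{mK}{\eta_\ell^2(y)}\Big),\qquad M:=mL,$$

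with $L:=1$ if $\eta_\ell(y)=0$. The estimator is

$$\Theta_\ell^2:=\eta_\ell^2(y)+\eta_\ell^2(\bar p)+\xi_\ell^2+\kappa_\ell+\zeta_\ell^2. \tag{4.2}$$

Its first two terms are those of [9], with the Neumann edges included. The next two are

$$\xi_\ell^2:=\sum_{S\in\mathcal S_\ell}h_S^2\eta_S^2(\bar\sigma)+\sum_{j=1}^k|(\sigma_\ell,s_j)-a(\bar\sigma_\ell,s_j)|^2,\qquad\kappa_\ell:=(\sigma_\ell,g_\ell).$$

The singular functions make $\xi_\ell$ a two-sided estimator of the unweighted norm $\|d_\sigma\|_0$. For an alternative in weighted norms, see [18].

To define the last term, let $\varrho_S:=\min_{\omega_S}\varrho_\varepsilon$. For $t>0$ and those $T$, $E$ whose state indicator exceeds $t$, put

$$W_T(t):=h_T^2+\varepsilon+\frac{\varepsilon\varrho_T^2}{h_T^2},\qquad W_E(t):=\frac{t\,h_E^2}{\eta_E(y)}+\sqrt\varepsilon\,h_E+\varepsilon+\frac{\varepsilon\varrho_E^2}{h_E^2}.$$

Then

$$Q(t):=\sum_{S:\ \eta_S(y)>t}\frac{\eta_S^2(y)}{W_S(t)},\qquad\zeta_\ell^2:=\inf_{t>0}\big(Mt+Q(t)\big). \tag{4.3}$$

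Since $Q$ is nonincreasing, $\zeta_\ell^2$ is found within a fixed factor by starting at $t=\max_S\eta_S(y)$ and halving $t$ until $Mt\le Q(t)$. No auxiliary differential equation has to be solved. The two extreme thresholds give

$$\zeta_\ell^2\le\min\big\{M\max_S\eta_S(y),\ \varepsilon^{-1}\eta_\ell^2(y)\big\}. \tag{4.4}$$

The data oscillations are

$$osc_\ell^2:=\|u^d-u^d_\ell\|_0^2+osc_\ell^2(y^d)+osc_\ell^2(\psi),$$

$$osc_\ell^2(\psi):=\min\big\{m\|\psi-\psi_\ell\|_{L^\infty},\ \varepsilon^{-2}\|\psi-\psi_\ell\|_0^2\big\}.$$

It remains to specify the error. On $V$ we introduce the mesh independent norms

$$|v|_\flat:=\sup_{0\ne\varphi\in\mathcal D}\frac{a(v,\varphi)}{\|\varphi\|_{W^{2,1}}},\qquad|v|_\varepsilon:=\sup_{0\ne\varphi\in\mathcal D}\frac{a(v,\varphi)}{|||\varphi|||},$$

and the following variant of Peetre's $K$-functional:

$$\Phi(v):=\inf\big\{M|v_1|_\flat+|v_2|_\varepsilon^2:\ v=v_1+v_2,\ v_1,v_2\in V\big\}.$$

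From $a(v,\varphi)=(v,A\varphi)$ we get $|v|_\flat\lesssim\|v\|_{L^\infty}$. Moreover, $|v|_\varepsilon\lesssim\varepsilon^{-1/2}\|v\|_1$ and $|Gf|_\varepsilon\le\|f\|_0$. Therefore

$$\Phi(v)\lesssim\min\{M\|v\|_{L^\infty},\ \varepsilon^{-1}\|v\|_1^2\},\qquad\Phi(v+Gf)\le2\Phi(v)+2\|f\|_0^2. \tag{4.5}$$

The total error is given by

$$err_\ell^2:=\|e_y\|_1^2+\|e_u\|_0^2+\|e_{\bar p}\|_1^2+\|(\varepsilon+G)e_\sigma\|_0^2+gap_\ell+\Phi(e_y), \tag{4.6}$$

where $gap_\ell:=(\sigma,g_\ell)+(\sigma_\ell,g)\ge0$ measures the mismatch between the continuous and the discrete coincidence sets.

## 5 Reliability of the error estimator

**Theorem 5.1** *Let $\Omega$ be as in Sect. 2 and $0<\varepsilon\le1$. Assume (2.1), (3.1) and (4.1). Then*

$$err_\ell^2\lesssim\Theta_\ell^2+osc_\ell^2 .$$

*The constant is independent of $\varepsilon$, $m$ and the data $y^d,u^d,\psi$, and it depends on the mesh only through its shape regularity.*

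The proof rests on four lemmas. We begin with some estimates on edges. For $E\in\mathcal E_\ell$, fix a triangle $T\supset E$ with opposite vertex $P$. For $\varphi\in V$, define

$$F_E(s):=\int_E\tilde\varphi\big((1-s)x+sP\big)\,dx,\qquad0\le s\le\tfrac12 .$$

The map $(x,s)\mapsto(1-s)x+sP$ has Jacobian $\approx h_E$, and $|P-x|\lesssim h_E$. Hence, with the norms of $F_E$ taken on $(0,\frac12)$,

$$\|F_E\|_{L^2}\lesssim\|\tilde\varphi\|_{0,T},\qquad\|F_E'\|_{L^2}\lesssim h_E\|\nabla\tilde\varphi\|_{0,T},\qquad\|F_E^{(i)}\|_{L^1}\lesssim h_E^{i-1}\|D^i\tilde\varphi\|_{L^1(T)}. \tag{5.1}$$

The last estimate holds for $i=0,1$, and for $i=2$ if $\varphi\in W^{2,1}(\Omega)$. By (3.5b), (3.5c) and the embedding $W^{1,1}(0,\frac12)\subset L^\infty(0,\frac12)$,

$$\|F_E\|_{L^\infty}\lesssim\|\nabla\varphi\|_{L^1(\omega_E)},\qquad\|F_E\|_{L^\infty}+\|F_E'\|_{L^\infty}\lesssim h_E\|D^2\varphi\|_{L^1(\omega_E)}. \tag{5.2}$$

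**Lemma 5.2** *For every $t>0$ there is a decomposition $d_y=v_1+v_2$ in $V$ with*

$$|v_1|_\flat\lesssim t,\qquad\|v_1\|_{L^\infty}\lesssim t\log(e+K/t),\qquad|v_2|_\varepsilon^2\lesssim Q(t).$$

*In particular, $\Phi(d_y)\lesssim\zeta_\ell^2$.*

*Proof* We abbreviate $\eta_S:=\eta_S(y)$. For an edge with $\eta_E>t$, let $\theta_E:=t/\eta_E$, and let $\bar F_E$ be the mean value of $F_E$ over $(0,\theta_E/2)$. Define $v_2\in V$ by

$$a(v_2,\varphi)=\sum_{\eta_T>t}(R_T,\tilde\varphi)_T+\sum_{\eta_E>t}j_E\bar F_E,\qquad\varphi\in V,$$

and set $v_1:=d_y-v_2$. By (3.3) and Galerkin orthogonality,

$$a(v_1,\varphi)=\sum_{\eta_T\le t}(R_T,\tilde\varphi)_T+\sum_{\eta_E\le t}j_EF_E(0)+\sum_{\eta_E>t}j_E\big(F_E(0)-\bar F_E\big). \tag{5.3}$$

For $\varphi\in\mathcal D$, the modulus of each term in (5.3) is $\lesssim t\|D^2\varphi\|_{L^1(\omega_S)}$. In the first two sums this follows from (3.5c) and (5.2). In the third sum, we use (5.2) together with $|F_E(0)-\bar F_E|\le\theta_E\|F_E'\|_{L^\infty}$ and $\theta_Eh_E|j_E|=t$. Hence $|v_1|_\flat\lesssim t$.

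Since $R_T$ is affine, $h_T\|R_T\|_{L^\infty(T)}\lesssim\eta_T/h_T\le K$. Also $|j_E|\le K$. By (3.5b) and (5.2), the modulus of each term in (5.3) is therefore $\lesssim K\|\nabla\varphi\|_{L^1(\omega_S)}$ for $\varphi\in V$. Lemma 2.3 now gives the bound for $\|v_1\|_{L^\infty}$.

To estimate $v_2$, let $\varphi\in\mathcal D$, and let $N_S$ denote the norm $|||\varphi|||$ taken over $\omega_S$. Put

$$\nu_S:=h_S\big(\varepsilon+\varepsilon\varrho_S^2/h_S^2\big)^{-1/2}\le h_S/\sqrt\varepsilon .$$

For a triangle $T\supset S$, the quantity $\|\tilde\varphi\|_{0,T}+h_T\|\nabla\tilde\varphi\|_{0,T}$ is $\lesssim h_S\varepsilon^{-1/2}N_S$ by (3.5b). If $\varrho_S>0$, it is also $\lesssim h_S^2\varepsilon^{-1/2}\varrho_S^{-1}N_S$ by (3.5c). Together with (3.5a), this shows

$$\|\tilde\varphi\|_{0,T}\lesssim\min\{1,\nu_S\}N_S,\qquad h_T\|\nabla\tilde\varphi\|_{0,T}\lesssim\nu_SN_S. \tag{5.4}$$

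Since $W_T(t)=h_T^2(1+\nu_T^{-2})$, we obtain $|(R_T,\tilde\varphi)_T|\lesssim\eta_TW_T(t)^{-1/2}N_T$.

For an edge, we have both

$$|\bar F_E|^2\lesssim\theta_E^{-1}\|F_E\|_{L^2}^2\quad\text{and}\quad|\bar F_E|^2\le\|F_E\|_{L^\infty}^2\lesssim\|F_E\|_{L^2}\big(\|F_E\|_{L^2}+\|F_E'\|_{L^2}\big).$$

By (5.1) and (5.4), it follows that

$$|\bar F_E|^2\lesssim\min\{\theta_E^{-1},\ h_E/\sqrt\varepsilon,\ \nu_E^2\}\,N_E^2\lesssim h_E^2\,W_E(t)^{-1}N_E^2 .$$

Thus $|j_E\bar F_E|\lesssim\eta_EW_E(t)^{-1/2}N_E$. Summation gives $|a(v_2,\varphi)|\lesssim Q(t)^{1/2}|||\varphi|||$. □

**Lemma 5.3** *We have*

$$|(e_\sigma,d_y+\psi_\ell-\psi)|\lesssim\zeta_\ell^2+\eta_\ell^2(y)+osc_\ell^2(\psi)+\big(\zeta_\ell+osc_\ell(\psi)\big)\|(\varepsilon+G)e_\sigma\|_0 .$$

*Proof* The contribution of $\psi_\ell-\psi$ is bounded by means of (4.1) or (2.4), according to which term attains the minimum in $osc_\ell^2(\psi)$.

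For the contribution of $d_y$ we may assume $\eta_\ell(y)>0$. Since $(e_\sigma,v_2)=a(v_2,Ge_\sigma)$, Lemma 5.2 and (2.4) give

$$|(e_\sigma,d_y)|\lesssim mt\log(e+K/t)+Q(t)^{1/2}\|(\varepsilon+G)e_\sigma\|_0 .$$

For $t_0:=\eta_\ell^2(y)/M$ we have $\log(e+K/t_0)\le L+\log L\le2L$. The function $t\mapsto t\log(e+K/t)$ is increasing, so that

$$mt\log(e+K/t)\le2M\max\{t,t_0\}\le2Mt+2\eta_\ell^2(y).$$

Now let $t$ run through a minimizing sequence in (4.3). □

**Lemma 5.4** *We have $\|d_\sigma\|_0\lesssim\xi_\ell$.*

*Proof* Decompose $\varphi:=Gd_\sigma$ as in (2.2). Then

$$\|d_\sigma\|_0^2=a(d_\sigma,\tilde\varphi_0)+\sum_jc_j\,a(d_\sigma,s_j),\qquad a(d_\sigma,s_j)=(\sigma_\ell,s_j)-a(\bar\sigma_\ell,s_j).$$

By (3.3), (3.5c) and (5.2), $|a(d_\sigma,\tilde\varphi_0)|\lesssim\sum_Sh_S\eta_S(\bar\sigma)\|D^2\varphi_0\|_{0,\omega_S}$. The Cauchy–Schwarz inequality and (2.2) yield the assertion. □

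**Lemma 5.5** *With $r_\ell:=\alpha(u^d-u^d_\ell)-d_\sigma-d_p-Gd_y$, we have*

$$e_y=Ge_u+d_y,\qquad e_{\bar p}=Ge_y+d_p, \tag{5.5}$$

$$(\varepsilon+G)e_\sigma=\alpha(u^d-u^d_\ell)-d_\sigma-e_{\bar p}-\alpha e_u=r_\ell-\alpha e_u-G^2e_u, \tag{5.6}$$

$$\alpha\|e_u\|_0^2+\|Ge_u\|_0^2+gap_\ell=\kappa_\ell+(r_\ell,e_u)+(e_\sigma,d_y+\psi_\ell-\psi). \tag{5.7}$$

*Proof* Subtracting (3.1a) from (2.1a) gives (5.5) and (5.6). By (5.5),

$$g_\ell-g=(\varepsilon+G)e_u+d_y+\psi_\ell-\psi .$$

Take the inner product with $e_\sigma$. Since $(\sigma,g)=0$, the left-hand side becomes $gap_\ell-\kappa_\ell$. On the right-hand side, use the symmetry of $G$ and (5.6). □

*Proof of Theorem 5.1* Let $Z:=\Theta_\ell+osc_\ell$. By (3.4) and Lemma 5.4, $\|r_\ell\|_0\lesssim Z$. Hence (5.6) gives $\|(\varepsilon+G)e_\sigma\|_0\lesssim Z+\|e_u\|_0$. Inserting this and Lemma 5.3 into (5.7), we find

$$\alpha\|e_u\|_0^2+gap_\ell\lesssim Z^2+Z\|e_u\|_0 .$$

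As $gap_\ell\ge0$, Young's inequality shows $\|e_u\|_0^2+gap_\ell\lesssim Z^2$. This also bounds $\|(\varepsilon+G)e_\sigma\|_0$. The bounds for $\|e_y\|_1$ and $\|e_{\bar p}\|_1$ follow from (5.5) and (3.4). Finally, $\Phi(e_y)\le2\Phi(d_y)+2\|e_u\|_0^2\lesssim Z^2$ by (4.5) and Lemma 5.2. □

**Remark 5.6** In our notation, the consistency error [9, (4.10)] is the positive part of $((\varepsilon+G_\ell)\sigma_\ell-(\varepsilon+G)\sigma,e_u)$. By (5.6),

$$e_{c,\ell}=\max\big\{0,\ \alpha\|e_u\|_0^2+(e_{\bar p}-\alpha(u^d-u^d_\ell),e_u)\big\}.$$

It thus contains the very control error that (1.1) is meant to bound. Theorem 5.1 yields the computable estimate $e_{c,\ell}\lesssim\Theta_\ell^2+osc_\ell^2$.

## 6 Efficiency of the error estimator

**Theorem 6.1** *Under the assumptions of Theorem 5.1, and with a constant having the same dependencies,*

$$\Theta_\ell^2\lesssim err_\ell^2+osc_\ell^2 .$$

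We first construct test functions in $\mathcal D$ that isolate single residuals.

**Lemma 6.2** *Let $f\in S_\ell$, and let $d$ and $\eta_S$ be associated with $f$ as in Sect. 3. Let $S\in\mathcal S_\ell$ and $0<\theta\le1$, with $\theta=1$ if $S$ is a triangle. Then there is $b_S\in\mathcal D\cap W^{2,\infty}(\Omega)$, supported in the triangles containing $S$, such that*

$$a(d,b_S)\gtrsim\eta_S,\qquad|\operatorname{supp}b_S|\lesssim\theta h_S^2,\qquad\|D^ib_S\|_{L^\infty}\lesssim(\theta h_S)^{-i},\quad i=0,1,2.$$

*Proof* If $\eta_S=0$, take $b_S=0$. For a triangle $T$, take $R_T/\|R_T\|_{L^\infty(T)}$ times the squared product of the barycentric coordinates. The claims follow from (3.3) by scaling, since $R_T$ is affine.

For an edge $E$, use Cartesian coordinates centered at its midpoint, with $x_1$ along $E$. Fix $0\le\chi_1\in C_c^\infty(-\frac14,\frac14)$ with $\chi_1\ne0$. Fix also an even $\chi_2\in C_c^\infty(-1,1)$ with

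$$\chi_2(0)=1,\qquad\int_0^1\chi_2(s)\,ds=\int_0^1s\chi_2(s)\,ds=0 .$$

On the triangles containing $E$, set

$$b_E(x):=\operatorname{sign}(j_E)\,\chi_1(x_1/h_E)\,\chi_2\big(x_2/(k_1\theta h_E)\big),$$

and set $b_E:=0$ elsewhere. Here $k_1>0$ depends on the shape regularity and is so small that $b_E$ vanishes near all other edges. The normal derivative of $b_E$ vanishes on $E$, so $b_E\in\mathcal D$ even if $E\subset\Gamma_N$. On either side of $E$, $b_E$ is orthogonal to affine functions. Hence (3.3) reduces to $a(d,b_E)=\eta_E\int\chi_1$. The remaining bounds are immediate. □

**Lemma 6.3** *We have $\zeta_\ell^2\lesssim\Phi(d_y)$ and $\xi_\ell\lesssim\|d_\sigma\|_0$.*

*Proof* Abbreviate $\eta_S:=\eta_S(y)$. Let $d_y=v_1+v_2$ be any decomposition in $V$, and let $t>C_0|v_1|_\flat$, with $C_0$ to be chosen. For each $S$ with $\eta_S>t$, take $b_S$ from Lemma 6.2 with

$$\theta_T:=1,\qquad\theta_E:=\max\big\{t/\eta_E,\ \min\{1,\sqrt\varepsilon/h_E\}\big\}.$$

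Then $\|b_S\|_{W^{2,1}}\lesssim\theta_S^{-1}\le\eta_S/t$, whence $|a(v_1,b_S)|\lesssim\eta_S/C_0$. For a sufficiently large constant $C_0$ we conclude that

$$a(v_2,b_S)\gtrsim\eta_S. \tag{6.1}$$

Next, we show

$$|||b_S|||^2\lesssim\theta_Sh_S^2+\frac{\varepsilon}{\theta_S}+\frac{\varepsilon\max_{\omega_S}\varrho_\varepsilon^2}{\theta_S^3h_S^2}\lesssim W_S(t). \tag{6.2}$$

The first inequality follows from Lemma 6.2. For the second, there are two cases.

If $\theta_S=1$, we use $\max_{\omega_S}\varrho_\varepsilon\lesssim\varrho_S+h_S$. For an edge we also use $h_E^2\le\varepsilon$, which holds in this case.

If $\theta_S<1$, then $S=E$ is an edge and $\theta_E\ge\sqrt\varepsilon/h_E$. Since $\varrho_\varepsilon^2\le\varepsilon$, the second and third terms are at most $\sqrt\varepsilon h_E$ each. The first is at most $th_E^2/\eta_E+\sqrt\varepsilon h_E$. This proves (6.2).

Now put $\varphi:=\sum_{\eta_S>t}\eta_SW_S(t)^{-1}b_S$. By (6.1), (6.2) and the bounded overlap of the supports,

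$$Q(t)\lesssim a(v_2,\varphi)\le|v_2|_\varepsilon\,|||\varphi|||\lesssim|v_2|_\varepsilon\,Q(t)^{1/2}.$$

Letting $t$ decrease to $C_0|v_1|_\flat$ gives $\zeta_\ell^2\lesssim M|v_1|_\flat+|v_2|_\varepsilon^2$. The first assertion follows.

For the second, apply Lemma 6.2 to $f=\sigma_\ell$ with $\theta=1$. Then $\|Ab_S\|_0\lesssim h_S^{-1}$. With $\varphi:=\sum_Sh_S^2\eta_S(\bar\sigma)b_S$ we get

$$\sum_Sh_S^2\eta_S^2(\bar\sigma)\lesssim(d_\sigma,A\varphi)\lesssim\|d_\sigma\|_0\Big(\sum_Sh_S^2\eta_S^2(\bar\sigma)\Big)^{1/2}.$$

Finally, $|a(d_\sigma,s_j)|=|(d_\sigma,As_j)|\lesssim\|d_\sigma\|_0$. □

*Proof of Theorem 6.1* By (5.5) and (5.6),

$$\|d_y\|_1+\|d_p\|_1+\|d_\sigma\|_0+\|r_\ell\|_0\lesssim err_\ell+osc_\ell .$$

In view of (3.4) and Lemma 6.3, this bounds $\eta_\ell(y)$, $\eta_\ell(\bar p)$ and $\xi_\ell$. By Lemma 6.3, (5.5) and (4.5),

$$\zeta_\ell^2\lesssim\Phi(d_y)\le2\Phi(e_y)+2\|e_u\|_0^2 .$$

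To bound $\kappa_\ell$, solve (5.7) for it and apply Lemma 5.3 together with the estimates just obtained. □

The term $\Phi(e_y)$ was used only to bound $\zeta_\ell$. Together with (4.4) and $\eta_\ell(y)\lesssim\|e_y\|_1+\|e_u\|_0$, this gives the following consequence.

**Corollary 6.4** *Under the assumptions of Theorem 5.1,*

$$\|e_y\|_1^2+\|e_u\|_0^2+\|e_{\bar p}\|_1^2\lesssim\eta_\ell^2(y)+\eta_\ell^2(\bar p)+\xi_\ell^2+\kappa_\ell+\min\big\{M\max_S\eta_S(y),\ \varepsilon^{-1}\eta_\ell^2(y)\big\}+osc_\ell^2 .$$

*If the computable condition $\zeta_\ell\le C_1\eta_\ell(y)$ holds, then Theorem 6.1 remains true with $\Phi(e_y)$ removed from (4.6), and with a constant that also depends on $C_1$.*

## 7 Sharpness and uniform convergence

We report no computations. Instead, we first give an example in which the exact solution is known.

**Proposition 7.1** *Let $\Gamma_D=\emptyset$ and $c=\alpha=1$. For every mesh and every $0<\varepsilon\le1$ there are data $y^d,u^d,\psi\in S_\ell$, bounded in modulus by $3$, and a solution of (3.1), (3.2) such that*

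$$osc_\ell=\eta_\ell(\bar p)=\xi_\ell=\kappa_\ell=0,\qquad\|e_u\|_0^2\gtrsim\sum_{S\in\mathcal S_\ell}\frac{h_S^2}{(\varepsilon+h_S^2)^2}\,\eta_S^2(y)>0 .$$

*If $h_T\approx\sqrt\varepsilon$ for all $T$, then $\|e_u\|_0\approx\Theta_\ell\approx\varepsilon^{-1/2}\eta_\ell(y)$.*

*Proof* Take a nonconstant $u_\ell\in S_\ell$. Then $\eta_\ell(y)>0$, for otherwise $y_\ell$ would be affine with vanishing normal derivative, and $u_\ell=y_\ell$ would be constant. Scale $u_\ell$ so that $|u_\ell|\le1$, $|y_\ell|\le1$ and $|d_y|\le\varepsilon^2/8$. Set

$$\sigma_\ell:=1,\qquad y^d:=y_\ell,\qquad u^d:=u_\ell+1+\varepsilon,\qquad\psi:=\varepsilon u_\ell+y_\ell,$$

and let the discrete data equal the data. Since $G1=G_\ell1=1$, (3.1) and (3.2) hold with $\bar p_\ell=g_\ell=d_\sigma=0$. Hence the four stated quantities vanish.

By the maximum principle, $G$ and $(I+\varepsilon A)^{-1}$ are contractions in $L^\infty(\Omega)$. Therefore

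$$B:=(\varepsilon+G)^{-1}=\varepsilon^{-1}\big(I-(I+\varepsilon A)^{-1}\big)$$

has norm at most $2/\varepsilon$ in $L^\infty(\Omega)$. For $w:=Bd_y$ and $\mu:=B(w-\varepsilon Gw)$ we get $|\mu|\le1$. Now put $u:=u_\ell-w$ and $\sigma:=1+\mu\ge0$. Then $y=y_\ell+\varepsilon w$, $g=0$ and $\bar p=\varepsilon Gw$, and (2.1) is satisfied. Thus $e_u=-w$.

For $\varphi\in\mathcal D$ we have $a(d_y,\varphi)=(w,\varphi+\varepsilon A\varphi)$. The functions of Lemma 6.2 with $\theta=1$ satisfy $\|b_S+\varepsilon Ab_S\|_0\lesssim(\varepsilon+h_S^2)/h_S$. Testing with $\varphi=\sum_Sh_S^2(\varepsilon+h_S^2)^{-2}\eta_S(y)b_S$ gives the lower bound.

If $h_T\approx\sqrt\varepsilon$, then this bound, Theorem 5.1 and (4.4) give

$$\varepsilon^{-1/2}\eta_\ell(y)\lesssim\|e_u\|_0\lesssim\Theta_\ell\lesssim\varepsilon^{-1/2}\eta_\ell(y).\qquad\square$$

Consequently, (1.1) without $e_{c,\ell}$ does not hold uniformly in $\varepsilon$, even if $\xi_\ell^2$ and $\kappa_\ell$ are added. By Corollary 6.4, the reliability constant of the estimator without $\zeta_\ell$ is of the exact order $\varepsilon^{-1/2}$ in this setting. The example also attains the weights $W_S^{-1}\approx h_S^2/\varepsilon^2$ wherever $h_S\le\sqrt\varepsilon\le\operatorname{dist}(\omega_S,\mathcal C)$.

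Finally, we show that the enlarged error (4.6) tends to zero uniformly in $\varepsilon$ for bounded discrete solutions. The rate below is not claimed to be optimal. Let $h:=\max_Th_T$, $h_{\min}:=\min_Th_T$, $\Lambda:=1+|\log h_{\min}|$ and $s:=2-2/q\in(0,1)$.

**Proposition 7.2** *Let $\psi$ and $u^d$ be Lipschitz continuous, let $\psi_\ell$ and $u^d_\ell$ be their nodal interpolants, and take $y^d_\ell=0$. Assume (3.1), (3.2), (4.1) and*

$$\|u_\ell\|_0+\|\sigma_\ell\|_{L^1}+m\le C_2. \tag{7.1}$$

*Then $err_\ell^2+\Theta_\ell^2+osc_\ell^2\le Ch^s\Lambda$, where $C$ depends on the data and on $C_2$, but not on $\varepsilon\in(0,1]$. If $\Gamma_D=\emptyset$ and $h^s\Lambda$ is below a threshold independent of $\varepsilon$, then every solution of (3.1), (3.2) satisfies (7.1) for an admissible $m$, with $C_2$ independent of $\varepsilon$ and $h$.*

*Proof* In this proof, constants may depend on the data. Put $U:=1+\|u_\ell\|_0$ and $\Sigma:=\|\sigma_\ell\|_{L^1}$. The $W^{2,q}$-regularity and (3.5c) give $\|(G-G_\ell)f\|_1\lesssim h^s\|f\|_0$. Hence $\eta_\ell(y)+\eta_\ell(\bar p)\lesssim h^sU$.

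The inverse estimate $\|\sigma_\ell\|_{L^{r'}}\lesssim h_{\min}^{-2/r}\Sigma$ with $r=1+\Lambda$ and the Sobolev inequality yield $\|\bar\sigma_\ell\|_1+\|d_\sigma\|_1\lesssim\Lambda^{1/2}\Sigma$. By Lemma 6.3 and the Aubin–Nitsche argument, $\xi_\ell\lesssim h^s\Lambda^{1/2}\Sigma$.

To estimate $\kappa_\ell$, observe that by (3.1a)

$$z_\ell:=g_\ell-\frac{\varepsilon^2}{\alpha}\sigma_\ell=\psi_\ell-\varepsilon u^d_\ell-y_\ell+\frac\varepsilon\alpha(\bar p_\ell+\bar\sigma_\ell).$$

By (3.1b) and (3.2), $g_\ell=\max\{z_\ell,0\}$ at the nodes. If $\sigma_\ell$ does not vanish identically on $T$, then $z_\ell$ is negative at a vertex of $T$. Therefore $g_\ell\le h_T|\nabla z_\ell|$ on $T$. Moreover, on each $T$,

$$h_T|\nabla y_\ell|\lesssim\|\nabla Gu_\ell\|_{0,T}+\|d_y\|_1\lesssim h^sU,$$

and (3.1a) gives $\varepsilon\|\sigma_\ell\|_0\le\|(\varepsilon+G_\ell)\sigma_\ell\|_0\lesssim U$. It follows that

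$$\kappa_\ell\lesssim h^sU\Sigma+\varepsilon\|\sigma_\ell\|_0\,h\|\bar p_\ell+\bar\sigma_\ell\|_1\lesssim h^s\Lambda^{1/2}U(U+\Sigma). \tag{7.2}$$

Under (7.1), we have $osc_\ell^2\lesssim h$. By (4.4) and $K\le\eta_\ell(y)/h_{\min}$,

$$\zeta_\ell^2\le m\,\eta_\ell(y)\log\Big(e+\frac{m}{h_{\min}\eta_\ell(y)}\Big)\lesssim h^s\Lambda,$$

because the middle expression increases with $m$ and with $\eta_\ell(y)$. Theorem 5.1 now gives the first assertion.

Let $\Gamma_D=\emptyset$, and consider the equation $(\varepsilon+G_\ell)\sigma_\ell=-\bar p_\ell-\alpha(u_\ell-u^d_\ell)$. Testing with $1$ gives $\Sigma\lesssim U$. Next, test with $u_\ell-v_0$, where $v_0:=-c(1+\|\psi\|_{L^\infty})$. We have $(\varepsilon+G_\ell)(u_\ell-v_0)\ge-g_\ell$ and $(\bar p_\ell,u_\ell)=\|y_\ell\|_0^2-(y^d,y_\ell)$. Hence $\alpha\|u_\ell\|_0^2\lesssim\kappa_\ell+U$. By (7.2), this implies $U^2\lesssim U+h^s\Lambda^{1/2}U^2$. So $U+\Sigma\lesssim1$ if $h^s\Lambda$ is small, and $m:=1+J(v_0)+\Sigma$ is admissible by Lemma 2.1. □
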